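# The hidden linear discount in MPC without terminal conditions: global stability beyond cost controllability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider model predictive control (MPC) without terminal conditions when the target may lie far beyond the prediction horizon. The standard global horizon estimates require cost controllability, which fails for quadratic costs if the speed is bounded and the distance is not. The semiglobal estimates grow with the initial distance. We obtain global estimates, guided by the observation that standard MPC acts as linearly discounted economic MPC on the increments of its own state cost. Suppose that the constraint set is control invariant and that the stage cost can be driven to zero along a convex decay profile, with an overshoot of at most $\gamma$ times the current decrement. We prove that MPC with horizon $N$ is then globally asymptotically stabilizing if $N>\gamma(1+H_{N-1})$, where $H_n$ is the $n$-th harmonic number. This condition does not involve the profile, and it becomes insufficient if $\gamma$ is replaced by $\gamma-1$. For bounded speed and quadratic cost, we determine the exact worst-case speed of the closed loop. If such a system is translation invariant, then the usual semiglobal assumption already gives global stability with a single horizon. The same mechanism makes quadratic MPC asymptotically throughput optimal for parallel queues with deterministic switchover dynamics.

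## 1 Introduction

Model predictive control (MPC) (see, e.g., [8]) generates a feedback by solving a finite-horizon optimal control problem (OCP) at every time step and applying the first input. In applications, the OCP is often posed without terminal cost and terminal constraint. Its horizon is also often much shorter than the maneuver: a vehicle plans for a few seconds and travels for an hour. The stability theory of MPC without terminal conditions gives little reason why this should work.

The standard horizon estimates are based on *cost controllability*, which requires all optimal value functions to be at most $\gamma$ times the current minimal stage cost. MPC is then globally stabilizing once the horizon exceeds roughly $\gamma\ln\gamma$, and this is tight (see [6], [22], [7], [9], and [12] for detectable costs). However, cost controllability demands exponential decay at a uniform rate, so it cannot hold globally for a vehicle with bounded speed and quadratic cost. With local or nonlinear bounds, the available estimates are semiglobal and the horizon grows with the set of initial conditions (see [6], [2], [8]). For general nonlinear bounds, [7] reduces the stability question to a nonlinear program, but the explicit solution in [9] covers linear bounds only. The continuous-time condition in [5, Remark 2] admits slow decay, but no overshoot. Other approaches modify the OCP, for example by artificial setpoints [20] or contractive constraints [16].

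Our starting point comes from economic MPC. There, a controller may postpone an unrewarding first step forever, however long its horizon is [14]. Schwenkel, Hadorn, Müller, and Allgöwer [19] showed for periodic optimal operation that a linear discount on the stage cost prevents this (see also [18], [13]). We observe that standard MPC already contains this discount, since a sum of state costs is, up to a constant, a linearly discounted sum of their increments. Far from the target, standard MPC therefore solves an economic problem, namely to decrease the stage cost at the best average rate. For this task the horizon has to cover the time in which an investment pays off, which may be much shorter than the travel time.

The main contribution of this work turns this observation into a global stability theorem. We assume a control invariant constraint set and exact solutions of the OCP. We replace cost controllability by controllability along an arbitrary convex decay profile, with overshoot constant $\gamma$. Then the unmodified MPC scheme is globally asymptotically stabilizing if $N>\gamma(1+H_{N-1})$, whatever the profile. We also prove that the worst-case horizon is $(1+o(1))\gamma\ln\gamma$ for every single profile. Thus the classical horizon law does not depend on exponential decay, and it holds even if the infinite-horizon cost is infinite.

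For systems with bounded speed and quadratic cost, we further show that MPC with a long enough fixed horizon approaches the target at any uniform speed below the best one that any controller can guarantee. The worst-case loss is determined exactly. For translation invariant systems of this type, cost controllability on sublevel sets implies global stability with one horizon. Finally, we obtain a throughput guarantee for queues with switchover times.

Two ingredients are known. The inequalities along the tails of an optimal trajectory, and the idea of realizing their worst case by an artificial system, are due to Grüne [7]. The dynamic programming recursion of the linear discount appears in [11] (compare [13]) and is an instance of Halpern's iteration [10], for which tight residual bounds are derived in [4]. Our Lemma 18, which treats a constant rate of decay, is a one-sided bound of this kind. The central new step is Lemma 20, which controls the nonlinear worst case for all convex profiles at once.

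Section 2 states the assumptions, and Section 3 exhibits the hidden discount. Stability is treated in Section 4, the speed of approach in Section 5, and queues in Section 6. Section 7 concludes, and Section 8 collects the technical lemmas.

**Notation.** The set of integers in $[a,b]$ is $\mathbb I_{[a,b]}$, and $H_n:=\sum_{k=1}^n 1/k$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Maxima and inequalities of vectors are taken componentwise. The prediction horizon is $N\ge2$, and we write $m:=N-1$ throughout.

## 2 Problem setup

We study the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X,\quad u(k)\in\mathbb U(x(k)),\tag{1}$$
with a stage cost $\ell(x,u)\ge0$. The set $\mathbb X$ is arbitrary and in particular need not be bounded. We write $\mathbb U^n(x)$ for the feasible input sequences of length $n$ and $x_u(k,x)$ for the corresponding states. For $n\ge1$, let
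$$J_n(x,u):=\sum_{k=0}^{n-1}\ell(x_u(k,x),u(k)),\qquad V_n(x):=\inf_{u\in\mathbb U^n(x)}J_n(x,u).\tag{2}$$
The control objective is to drive the minimal stage cost $\sigma(x):=V_1(x)$ to zero.

**Assumption 1 (Control invariance and minimizers).** For all $x\in\mathbb X$, the set $\mathbb U(x)$ is nonempty and $f(x,u)\in\mathbb X$ for all $u\in\mathbb U(x)$. The infima in (2) are attained.

**Definition 2 (Decay profile).** A *decay profile* is a convex, strictly increasing function $\psi:\mathbb R\to(0,\infty)$ with $\psi(s)\to0$ as $s\to-\infty$. We set $\theta_k(r):=\psi(\psi^{-1}(r)-k)$ for $r>0$, and $\theta_k(0):=0$.

The sequence $\theta_k(r)$ decays from $r$ to zero. Convexity means that the decrement per step is at least as large at high levels as at low levels.

**Assumption 3 (Cost controllability along a profile).** There are a decay profile $\psi$ and a constant $\gamma\ge1$ such that, for all $x\in\mathbb X$ and $n\ge1$, with $r_k:=\theta_k(\sigma(x))$,
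$$V_n(x)\le\gamma(r_0-r_n)+\sum_{k=1}^n r_k.\tag{3}$$

By summation, (3) holds if every $x$ admits an input with
$$\ell(x_u(k,x),u(k))\le r_{k+1}+\gamma(r_k-r_{k+1})\quad\text{for all }k\ge0.\tag{4}$$
That is, the cost may overshoot the profile by $\gamma$ times the current decrement. Three cases indicate the scope of the assumption.

- For $\psi(s)=\rho^{-s}$ with $\rho\in(0,1)$, the right-hand side of (3) is at least $\gamma(1-\rho)\sigma(x)$. Hence cost controllability, $V_n\le\gamma_0\sigma$ for all $n$, implies Assumption 3 for every $\gamma>\gamma_0$.
- A profile with $\psi(s)=v^2s^2$ for large $s$ describes a quadratic cost under motion at constant speed $v$.
- A profile with $\psi(s)=1/|s|$ for $s\le-1$ describes decay like $1/k$, for which the infinite-horizon cost is infinite.

The next criterion, proved in Section 8, verifies Assumption 3 from maneuvers of bounded length. These maneuvers do not have to come close to the target.

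**Proposition 4 (Finite-step criterion).** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and Lipschitz with constant $1$, with $g(0)=0$ and $g(r)>0$ for $r>0$. Let $K\ge0$, and let $M\ge1$ be an integer. Suppose that for each $x\in\mathbb X$ there are $j\in\mathbb I_{[1,M]}$ and $u\in\mathbb U^j(x)$ with*
$$\begin{aligned}\ell(x_u(k,x),u(k))&\le\sigma(x)+Kg(\sigma(x)),\quad k\in\mathbb I_{[0,j-1]},\\ \sigma(x_u(j,x))&\le\sigma(x)-g(\sigma(x)).\end{aligned}\tag{5}$$
*Then Assumption 3 holds with $\gamma=\mathrm eM(K+1)$.*

## 3 The MPC scheme and its hidden linear discount

The MPC feedback $\mu_N(x)$ is the first element of a minimizer of $J_N(x,\cdot)$. Unless stated otherwise, our results hold for every choice of minimizers. We write $x^+:=f(x,\mu_N(x))$, and $x(k)$ for the closed-loop state.

Suppose for the moment that $\ell(x,u)=\sigma(x)$, and define the economic cost $\ell_{\rm e}(x,u):=\sigma(f(x,u))-\sigma(x)$. Exchanging the order of summation gives
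$$J_N(x,u)=N\sigma(x)+m\sum_{k=0}^{m-1}\frac{m-k}{m}\,\ell_{\rm e}(x_u(k,x),u(k)).\tag{6}$$
Thus $\mu_N$ is exactly the linearly discounted economic MPC feedback of [19] with horizon $m$ and stage cost $\ell_{\rm e}$. In contrast, a terminal cost $\sigma(x_u(N,x))$ corresponds to the undiscounted sum of $\ell_{\rm e}$. The following example shows that this difference matters.

**Example 5 (Motivating example).** We add an integrator to [14, Example 4], with the numbers used in [19]. A walker is at distance $p\ge0$ from its target, has a mode $z\in\{-1,0,1\}$, and pays $\ell=p^2$. The possible transitions are
$$-1\to-1,\qquad -1\to0,\qquad 0\to1,\qquad 1\to0.$$
They change $p$ to $\max\{p+h,0\}$ with $h=0,\ 0,\ -1,\ \tfrac12$, respectively. The only decision is when to leave the standing mode $z=-1$.

Let $z=-1$, $N\ge3$, and $p>N$. If the walker starts at once, its progress after $k$ steps is $P_0=P_1=0$, and $P_{2j}=(j+1)/2$, $P_{2j+1}=j/2$ for $j\ge1$. Waiting replaces the last terms $(p-P_k)^2$ of $J_N$ by $p^2$, which is strictly worse. Hence $\mu_N$ starts walking, however large $p$ is.

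Now add the terminal cost $\omega\,p(N)^2$ and let $N$ be odd. Waiting one step changes the cost by $p\big(\tfrac{N+1}2-\omega\big)+O(1)$ as $p\to\infty$. For $\omega>(N+1)/2$ and large $p$, the walker therefore never starts.

## 4 Global asymptotic stability

We now treat general stage costs, which may depend on the input.

**Definition 6 (Global asymptotic stability).** A feedback is *globally asymptotically stabilizing* if there is $\chi\in\mathcal{KL}$ such that $\sigma(x(k))\le\chi(\sigma(x(0)),k)$ for all $x(0)\in\mathbb X$ and $k\ge0$.

This is the usual notion whenever $\sigma$ lies between two $\mathcal K_\infty$ functions of the distance to the target.

**Theorem 7 (Global asymptotic stability).** *Let Assumptions 1 and 3 hold, and let*
$$\varepsilon_N:=\frac{\gamma(1+H_{N-1})}{N}<1.\tag{7}$$
*Then, for all $x\in\mathbb X$,*
$$V_{N-1}(x^+)\le V_{N-1}(x)-(1-\varepsilon_N)\big(\sigma(x)-\theta_N(\sigma(x))\big),\tag{8}$$
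*and $\mu_N$ is globally asymptotically stabilizing.*

In the classical relaxed dynamic programming inequality, the value function decreases by a fraction of the stage cost. In (8), it decreases by a fraction of the part of the stage cost that the profile removes within one horizon.

**Proof.** The technical steps are Lemmas 17, 19, and 21 in Section 8. Put $\lambda_0:=V_N(x)-V_m(x)$. Lemma 17 gives $V_m(x^+)\le V_m(x)+\lambda_0-\sigma(x)$. Hence (8) follows from
$$\lambda_0\le\varepsilon_N\sigma(x)+(1-\varepsilon_N)\theta_N(\sigma(x)).\tag{9}$$
This is trivial if $\lambda_0\le0$. Otherwise, $\lambda_0$ generates a comparison sequence $t_1,t_2,\dots$ through (22). Lemma 19 shows that $\psi(t_m)\le\sigma(x)$, and Lemma 21 shows that
$$\lambda_0\le\varepsilon_N\psi(t_m)+(1-\varepsilon_N)\psi(t_m-N).$$
Since $\theta_N$ is increasing, we obtain (9).

By (3), we have $\sigma\le V_m\le(\gamma+N)\sigma$. Define
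$$\alpha(r):=(1-\varepsilon_N)\,(\mathrm{id}-\theta_N)\Big(\frac r{\gamma+N}\Big).$$
This function is continuous and positive definite, and it is nondecreasing because $\psi$ is convex. Along the closed loop, $W_k:=V_m(x(k))$ satisfies $W_{k+1}\le W_k-\alpha(W_k)$. Therefore $W_k+k\alpha(W_k)\le W_0$, and Definition 6 holds with $\chi(r,k):=(\mathrm{id}+k\alpha)^{-1}((\gamma+N)r)$. $\square$

The next result shows that condition (7) is nearly exact.

**Theorem 8 (Necessary horizon).** *Let $\psi$ be a decay profile, $\gamma\ge1$, and $N\ge2$. Suppose that one of the following holds:*

*(a) $\gamma>2$ and $N<2+(\gamma-2)\ln(\gamma-1)$;*

*(b) $\psi$ is affine on some half-line $[s_0,\infty)$, and $N<1+(\gamma-1)(1+H_{N-1})$.*

*Then there is a system with $N+1$ states that satisfies Assumptions 1 and 3 with these $\psi$ and $\gamma$, and whose MPC closed loop has an equilibrium with $\sigma>0$.*

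**Proof.** For positive numbers $\lambda_0,\dots,\lambda_m$, define the *waiting chain* as follows. Its states are $y_m,\dots,y_0$ and an absorbing target with cost zero. The cost at $y_n$ is $\lambda_n$. From $y_n$ the system moves to $y_{n-1}$, and from $y_0$ to the target. At $y_m$, and only there, it may also wait.

Over $N$ steps, leaving $y_m$ at once costs $\sum_{i=0}^m\lambda_i$. Waiting once costs $\lambda_m+\sum_{i=1}^m\lambda_i$. If $\lambda_m<\lambda_0$, every minimizer therefore begins with waiting, and $y_m$ is a closed-loop equilibrium.

Take $\lambda_n:=\psi(t_n)$ for $n\ge1$, where $(t_n)$ is the comparison sequence of $\lambda_0$. By Lemma 22, we can choose $\lambda_0$ such that $\lambda_m<\lambda_0$. By Lemma 23, the chain satisfies Assumption 3. $\square$

Theorems 7 and 8(a) show that the horizon needed to stabilize all systems with given $\psi$ and $\gamma$ is $(1+o(1))\gamma\ln\gamma$ as $\gamma\to\infty$, uniformly in $\psi$. Part (b) determines, to within an additive $1$, the largest $\gamma$ that a given horizon tolerates for all profiles. For example, if $\gamma=10$, then every $N\ge56$ is stabilizing, whereas $N=49$ can fail. Thus a constant rate of decay, which is the setting of the economic problem (6), is essentially the worst case.

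**Remark 9.** Convexity of the profile cannot be omitted in Theorem 7. Let $N\ge3$ and $\gamma=4$. Put $\psi(s)=2^s$ for $s\le1$ and $\psi(s)=2+(s-1)/(4N)$ for $s\ge1$. Consider the waiting chain with $\lambda_0=5/2$, $\lambda_1=1$, and $\lambda_i=\psi(i+1)$ for $i\ge2$. At $y_1$, inequality (3) holds because its right-hand side is $5/2$ for $n=1$ and at least $15/4$ for $n\ge2$. At the other states it holds because its right-hand side is at least $\sum_{k=0}^{n-1}r_k$. Nevertheless $\lambda_m<\lambda_0$, so the closed loop waits forever.

## 5 Optimal speed of approach

We turn to a class of systems for which global cost controllability is impossible.

**Assumption 10 (Bounded speed and quadratic cost).** There are an unbounded function $d:\mathbb X\to[0,\infty)$ and constants $L>0$, $c\ge0$ such that, for all $x\in\mathbb X$ and $u\in\mathbb U(x)$,
$$|d(f(x,u))-d(x)|\le L,\qquad d(x)^2\le\ell(x,u)\le d(x)^2+c.\tag{10}$$

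Here $d$ is the distance to the target, and $c$ bounds the cost of inputs and internal states. For large $n$ we have $V_n(x)\ge d(x)^3/(8L)$, so $\sup_nV_n/\sigma$ is unbounded.

**Definition 11 (Attainable speed).** A speed $v>0$ is *attainable with lag $b\ge0$* if there is $R\ge0$ such that every $x\in\mathbb X$ admits an input $u\in\mathbb U^\infty(x)$ with
$$d(x_u(k,x))\le\max\{d(x)+b-vk,\ R\}\quad\text{for all }k\ge0.\tag{11}$$

The lag accounts for turning around, for detours, and for the backward phases of a gait. The motion that attains $v$ need not be steady or periodic.

**Theorem 12 (Closed-loop speed).** *Let $v>0$, $b\ge0$, and*
$$v_N:=v-b\,\frac{H_{N-1}}{N-1}.\tag{12}$$

*(a) Let Assumptions 1 and 10 hold, and let $v$ be attainable with lag $b$. For each $w\in(0,v_N)$ there is a constant $C$ such that every closed-loop trajectory of $\mu_N$ satisfies*
$$d(x(k))\le\max\{d(x(0))-wk,\ 0\}+C\quad\text{for all }k\ge0.\tag{13}$$

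*(b) For each real $w>v_N$, there is a system that satisfies the hypotheses of (a) and has the following property. From suitable initial states with arbitrarily large $d$, the closed loop satisfies $d(x(k+1))=d(x(k))-w$ as long as $d(x(k))$ stays above a fixed threshold.*

Since $v_N\to v$, standard MPC with a long enough fixed horizon attains every speed below the supremum of all attainable speeds. If $v_N<0$, it may stand still or move away from the target.

**Proof.** The symbol $O(1)$ denotes terms that are bounded independently of the state. They may depend on $N$ and on the system.

(a) Let $d(x)$ be large, and let $y$ be reachable from $x$ in fewer than $m$ steps. Then $d(y)=d(x)+O(1)$. Along the input from (11) for $y$, the stage cost at time $0$ is at most $\sigma(y)+c$. At time $k\in\mathbb I_{[1,m]}$ it is at most
$$(d(y)+b-vk)^2+c\le\sigma(y)+2d(x)(b-vk)+O(1).$$
Hence Lemma 18 applies with $\hat v=2d(x)v$ and $\hat b=2d(x)b+O(1)$. It gives
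$$V_m(x^+)\le V_m(x)-2m\,d(x)\,v_N+O(1).$$
By (10), the function $\Phi:=\sqrt{V_m/m}$ satisfies $\Phi=d+O(1)$ on $\mathbb X$. Consequently, for large $\Phi(x)$,
$$\Phi(x^+)^2\le\Phi(x)^2-2v_N\Phi(x)+O(1)\le(\Phi(x)-w)^2.$$
For the remaining states, $\Phi(x^+)$ is bounded by (10). Thus there is a constant $R'$ with $\Phi(x^+)\le\max\{\Phi(x)-w,R'\}$ for all $x$. Iteration gives (13).

(b) Let $x=(p,z)$ with $p\ge0$ and $z\in\mathbb I_{[0,m]}$, and let $d=p$ and $\ell=p^2$. Each transition changes $p$ to $\max\{p+h,0\}$, according to the following rules.

- Mode $0$ is absorbing, with $h=-v$.
- From mode $n\ge1$, one can move to $n-1$ with $h=b/n-v$, or jump to $0$ with $h=b-v$.
- In mode $m$, one can also stay, with $h=-w$.

Jumping at once shows that $v$ is attainable with lag $b$. For large $p$ and initial mode $m$, we have
$$J_N=Np^2-pvm(m+1)+2p\,\Sigma+O(1),\qquad\Sigma:=\sum_{k=0}^{m-1}(m-k)(h_k+v),$$
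where $h_k$ is the increment at time $k$. A plan that leaves mode $m$ at once and enters mode $0$ from mode $n$ has $\Sigma=(m-n)b+nb=mb$. The plan that stays once and then descends one mode at a time has
$$\Sigma=m(v-w)+b\sum_{j=2}^m\frac{j-1}j=mb+m(v_N-w)<mb.$$
Hence, for all large $p$, every minimizer begins by staying in mode $m$. $\square$

Theorem 12 gives convergence only to a neighborhood of the target, whose size depends on $N$. It therefore cannot simply be combined with a semiglobal result, in which $N$ depends on the neighborhood. Theorem 7 avoids this circularity because it covers all cost levels at once. We use the standard semiglobal hypothesis that for each $\bar r>0$ there is $\bar\gamma$ with
$$V_n(x)\le\bar\gamma\,\sigma(x)\quad\text{for all }n\ge1\text{ and all }x\text{ with }\sigma(x)\le\bar r.\tag{14}$$

**Theorem 13 (From semiglobal to global).** *Let Assumptions 1 and 10 and condition (14) hold, and let some positive speed be attainable. Then $\mu_N$ is globally asymptotically stabilizing for all sufficiently large $N$.*

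**Proof.** We verify (5) for $g(r):=\min\{r/2,\sqrt r\}$. Proposition 4 and Theorem 7 then give the claim.

Take $v,b,R$ as in (11), and put $j_0:=\lceil(b+1)/v\rceil$. If $d(x)\ge R+1$, the input from (11) satisfies
$$\ell(x_u(k,x),u(k))\le(d(x)+b)^2+c,\qquad\sigma(x_u(j_0,x))\le(d(x)-1)^2+c.$$
Since $d^2\le\sigma\le d^2+c$, there is $\bar r\ge4$ such that (5) holds with $j=j_0$ and $K=2b+1$ whenever $\sigma(x)\ge\bar r$.

For $\sigma(x)\le\bar r$, take $\bar\gamma$ from (14), an integer $M\ge\max\{j_0,2\bar\gamma\}$, and a minimizer $u$ for $V_{M+1}(x)$. Its stage costs sum to at most $\bar\gamma\sigma(x)$. Hence some $j\in\mathbb I_{[1,M]}$ satisfies
$$\sigma(x_u(j,x))\le\sigma(x)/2\le\sigma(x)-g(\sigma(x)).$$
Moreover, each stage cost is at most $\bar\gamma\sigma(x)\le\bar\gamma\sqrt{\bar r}\,g(\sigma(x))$. Thus (5) holds on $\mathbb X$ with $K=\max\{2b+1,\bar\gamma\sqrt{\bar r}\}$. $\square$

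For vehicles in free space, the speed condition is automatic.

**Corollary 14 (Translation invariant systems).** *Let $\mathbb X=\mathbb R^{n_p}\times\mathcal Z$, and consider*
$$p(k+1)=p(k)+h(z(k),u(k)),\qquad z(k+1)=F(z(k),u(k)),\qquad u(k)\in\mathbb U(z(k)),$$
*with $\ell=\|p\|^2+\ell_0(z,u)$, where $h$ and $\ell_0\ge0$ are bounded. If Assumption 1 and (14) hold, then $\mu_N$ is globally asymptotically stabilizing for all sufficiently large $N$.*

**Proof.** Assumption 10 holds with $d=\|p\|$. By (14), the values $V_n$ are uniformly bounded on $\{\|p\|=2\}$. Hence there is $M$ such that each of these states can be steered to $\|p\|\le1$ in at most $M$ steps.

For $\|p\|\ge2$, apply the input that belongs to the state $(2p/\|p\|,z)$. By translation invariance and the triangle inequality, it reduces $\|p\|$ by at least $1$. For $\|p\|<2$, apply any feasible input for one step. Repeating these two rules gives (11) with $v=1/M$, $b=ML+1$, and $R=2+(M+1)L$. Now apply Theorem 13. $\square$

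For nonholonomic vehicles with quadratic cost, (14) can fail near the target [15]. Theorem 12 does not use (14) and remains applicable to them.

**Example 15 (Obstacles with traps).** Let the closed set $\mathbb X\subseteq\mathbb R^2$ be the free space of a point robot with $\ell=\|x\|^2$. In one step, the robot moves along any free path of length at most $1$. Minimizers exist by the Arzelà–Ascoli theorem.

Suppose that the obstacles lie in the interiors of a locally finite family of disjoint closed discs of radius at most $a_1$, none of which contains the origin. Suppose also that each free point of a disc is joined to its boundary circle by a free path of length at most $a_2$. The obstacles are otherwise arbitrary, so they may form infinitely many local minima of $\ell$.

The robot can first leave its disc and then follow the segment to the origin, replacing each chord by the shorter arc. Such an arc is at most $\pi/2$ times as long as its chord. Hence $v=2/\pi$ is attainable with lag $b=4a_1+2a_2$. Condition (14) holds because these paths have bounded cost on bounded sets, and states near the origin reach it in one step. By Theorem 13, a single horizon leads the robot to the origin from every initial position.

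## 6 Throughput of queues with switchover times

The hidden discount also acts when the distance is the length of a queue. Consider parallel queues
$$q(k+1)=\max\{q(k)-h(z(k),u(k)),0\}+a(k),\qquad z(k+1)=F(z(k),u(k)),\tag{15}$$
with queue lengths $q\in[0,\infty)^{n_q}$ and service vectors $h\ge0$. The mode $z$ and the input $u$ range over finite sets, and every mode can be reached from every other mode in at most $T_{\rm s}$ steps. The modes can encode setup times, dwell times, or signal phases. The arrivals $a(k)\ge0$ are independent and identically distributed, with mean $\bar a$ and finite second moment.

The *capacity region* $\Lambda$ consists of the nonnegative vectors that are dominated by a convex combination of the mean service vectors of simple cycles of the mode graph. We assume that $\Lambda$ contains a strictly positive vector. Every path of modes splits into simple cycles and a bounded remainder. Hence, if $\bar a\notin\Lambda$, the expected queue lengths grow linearly under every controller.

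The MaxWeight policy [21] is throughput optimal if service decisions do not affect future service options. MPC with quadratic cost is throughput optimal for networks with exogenously varying topology [17]. With switchover dynamics, MaxWeight can fail, and the remedies in [3] and [1] solve an average-reward problem. We use standard MPC with the Euclidean cost $\ell=\|q\|^2$, the prediction model (15) with $a=0$, and a fixed order for breaking ties. This controller uses no information on the arrival statistics.

**Theorem 16 (Throughput).** *In the above setting, let $\bar a\in\eta\Lambda$ with*
$$0\le\eta<1-T_{\rm s}\frac{H_{N-1}}{N-1}.$$
*Then $\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\|q(k)\|<\infty$ for every initial state.*

**Proof.** Fix $x=(q,z)$ and let $S(q):=\max_{\nu\in\Lambda}q^\top\nu$. Then $S(q)\ge c_0\|q\|$ for some $c_0>0$, and the maximum is attained by the mean service vector of a cycle.

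Start this cycle at a point where the periodic partial sums of $q^\top h-S(q)$ are minimal. Then all subsequent partial sums are nonnegative. This starting mode can be reached in at most $T_{\rm s}$ steps, and $h\ge0$. Thus every mode admits an input whose service vectors $h_i$ satisfy
$$\sum_{i<k}q^\top h_i\ge(k-T_{\rm s})S(q)\quad\text{for all }k.$$

For scalars $\xi,\zeta\ge0$, we have $\max\{\xi-\zeta,0\}^2\le\xi^2-2\xi\zeta+\zeta^2$. Hence a prediction $q'_k$ that starts at $q'=q+O(1)$ and uses this input satisfies, for $k\le m$,
$$\|q'_k\|^2\le\|q'\|^2-2(k-T_{\rm s})S(q)+O(1).\tag{16}$$
Lemma 18 therefore applies to the prediction model, with $\hat v=2S(q)$ and $\hat b=2T_{\rm s}S(q)+O(1)$. For the predicted successor $(\hat q,\hat z)$, it gives
$$V_m(\hat q,\hat z)\le V_m(x)-2(m-T_{\rm s}H_m)S(q)+O(1).$$

The true successor is $(\hat q+a,\hat z)$. Apply to it the optimal input for $V_m(\hat q,\hat z)$. The predicted queue lengths increase by at most $a$, and without $a$ they are at most $q$. Hence
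$$V_m(\hat q+a,\hat z)\le V_m(\hat q,\hat z)+2m\,q^\top a+m\|a\|^2.$$
Since $q^\top\bar a\le\eta S(q)$, there are constants $c_1,c_2>0$ with
$$\mathbb E\big[V_m(x(k+1))\mid x(k)\big]\le V_m(x(k))-c_1\|q(k)\|+c_2.$$
Take expectations, sum over $k$, and use $V_m\ge0$. This bounds the limit superior by $c_2/c_1$. $\square$

## 7 Discussion and conclusion

On a control invariant constraint set, the horizon needed by MPC without terminal conditions is bounded in terms of the ratio of overshoot to progress along a convex decay profile. The time needed to reach the target does not enter. This supports the use of short horizons for long maneuvers. The mechanism is the linear discount that [19] introduced for periodic economic operation, and that standard MPC applies implicitly to the increments of its cost.

Several questions remain open.

- Can control invariance be removed? Our proof uses (3) also at the last predicted states, so it does not cover constraint sets with dead ends.
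- Does Theorem 7 extend to stage costs that are only detectable, as the linear theory does in [12]?
- The horizon bound in [19] depends on the time needed to reach the optimal orbit. Does a profile condition on the rotated cost remove this dependence for linearly discounted economic MPC itself?

## 8 Technical parts of the proofs

Lemmas 17 and 18 require only Assumption 1. Lemmas 19 to 21 complete the proof of Theorem 7, and Lemmas 22 and 23 complete the proof of Theorem 8. Proposition 4 is proved last.

**Lemma 17 (Tail inequalities, compare [7]).** *Let $y_m=x,y_{m-1},\dots,y_1$ be the first $m$ states of an optimal trajectory for $V_m(x)$. Put $\lambda_0:=V_N(x)-V_m(x)$ and $\lambda_n:=\sigma(y_n)$ for $n\ge1$. Then*
$$\sum_{i=0}^n\lambda_i\le V_{n+1}(y_n),\qquad n\in\mathbb I_{[1,m]},\tag{17}$$
$$V_m(x^+)\le V_m(x)+\lambda_0-\lambda_m.\tag{18}$$

**Proof.** Let $J$ be the cost accumulated before $y_n$ is reached. Then
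$$V_m(x)\ge J+\sum_{i=1}^n\lambda_i,\qquad V_N(x)\le J+V_{n+1}(y_n).$$
Subtraction gives (17). The dynamic programming principle gives $V_m(x^+)=V_N(x)-\ell(x,\mu_N(x))\le V_N(x)-\sigma(x)$, which is (18). $\square$

**Lemma 18 (Constant rate of decay).** *Let $\hat v,\hat b\in\mathbb R$. Suppose that every state $y$ reachable from $x$ in fewer than $m$ steps, including $x$ itself, satisfies*
$$V_{n+1}(y)\le(n+1)\sigma(y)+\sum_{k=1}^n(\hat b-\hat vk),\qquad n\in\mathbb I_{[1,m]}.\tag{19}$$
*Then $V_m(x^+)\le V_m(x)-m\hat v+H_m\hat b$.*

**Proof.** In the notation of Lemma 17, let $\bar\lambda_n:=\frac1n\sum_{i=0}^{n-1}\lambda_i$. Inequalities (17) and (19) give
$$\lambda_n-\bar\lambda_n\ge\frac{n+1}2\hat v-\hat b,\qquad\bar\lambda_{n+1}-\bar\lambda_n=\frac{\lambda_n-\bar\lambda_n}{n+1}\ge\frac{\hat v}2-\frac{\hat b}{n+1}.$$
Add the first inequality for $n=m$ and the second one for $n=1,\dots,m-1$. Since $\bar\lambda_1=\lambda_0$, this yields $\lambda_m-\lambda_0\ge m\hat v-H_m\hat b$. Now use (18). $\square$

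For the next five lemmas, fix a decay profile $\psi$ and $\gamma\ge1$. We repeatedly use that the slope of a chord of $\psi$ is nondecreasing in both endpoints. For $t\in\mathbb R$ and $n\ge1$, define
$$\begin{aligned}B_n(t)&:=\gamma\big(\psi(t)-\psi(t-n)\big)+\sum_{k=1}^n\psi(t-k)\\&\phantom{:}=(\gamma-1)\big(\psi(t)-\psi(t-n)\big)+\sum_{k=0}^{n-1}\psi(t-k),\end{aligned}\tag{20}$$
and $G_n(t):=B_{n+1}(t)-\psi(t)$. For $\sigma(x)=\psi(t)$, inequality (3) reads $V_n(x)\le B_n(t)$.

The second form in (20) shows that $B_n$ and $G_n$ are continuous, strictly increasing bijections from $\mathbb R$ onto $(0,\infty)$. Moreover,
$$B_{j+n}(t)=B_j(t)+B_n(t-j),\qquad G_n(t)\ge B_n(t-1),\tag{21}$$
where the inequality follows from the identity and $B_1\ge\psi$.

Given $\lambda_0>0$, we define its *comparison sequence* $t_1,t_2,\dots$ recursively by
$$G_n(t_n)=\lambda_0+\sum_{i=1}^{n-1}\psi(t_i).\tag{22}$$

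**Lemma 19 (Comparison).** *Let Assumptions 1 and 3 hold, and let $\lambda_0,\dots,\lambda_m$ be as in Lemma 17, with $\lambda_0>0$. Then $\lambda_n\ge\psi(t_n)$ for all $n\in\mathbb I_{[1,m]}$.*

**Proof.** Suppose that the claim holds for all indices in $\mathbb I_{[1,n-1]}$. If $\lambda_n=0$, then $V_{n+1}(y_n)=0$ by (3), which contradicts (17). Hence $\lambda_n=\psi(s)$ for some $s$. By (17) and (3),
$$G_n(s)\ge\lambda_0+\sum_{i=1}^{n-1}\lambda_i\ge G_n(t_n).$$
Therefore $s\ge t_n$. $\square$

We describe the comparison sequence by the quantities
$$\delta_n:=1-(t_n-t_{n-1}),\qquad D_n:=\psi(t_n)-\psi(t_n-n-1),\qquad\kappa_n:=\frac{D_n}{n+1},\tag{23}$$
where $\delta_n$ is defined for $n\ge2$. It is the delay relative to the profile that is incurred in one step. The number $\kappa_n$ is a mean slope of the profile. The next lemma bounds each delay by a harmonic term and a term that telescopes, which is why the shape of $\psi$ drops out of Theorem 7.

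**Lemma 20 (Delay estimates).** *For all $n\ge2$,*
$$0\le\delta_n\le\frac\gamma n+\gamma\ln\frac{\kappa_n}{\kappa_{n-1}}.\tag{24}$$
*If $\gamma>2$, then also*
$$\delta_n\ge(\gamma-2)\ln\frac{D_n}{D_{n-1}}.\tag{25}$$

**Proof.** Write $t:=t_n$ and $\delta:=\delta_n$, so that $t_{n-1}=t-1+\delta$. By (22), we have $G_n(t)=B_n(t_{n-1})$. Together with (21), this gives $B_n(t-1)\le B_n(t-1+\delta)$, and hence $\delta\ge0$.

Inserting the two forms of (20) into $G_n(t)=B_n(t_{n-1})$ yields
$$\gamma(D_n-D_{n-1})=D_n-\sum_{k=1}^n\big[\psi(t-k)-\psi(t-k-1+\delta)\big],\tag{26}$$
$$(\gamma-1)(D_n-D_{n-1})=\sum_{k=1}^n\big[\psi(t-k+\delta)-\psi(t-k)\big].\tag{27}$$

*Upper bound.* If $\delta\le1$, the $k$-th summand in (26) is at most $(1-\delta)[\psi(t-k+1)-\psi(t-k)]$ by convexity. The sum is then at most $(1-\delta)D_n$, so
$$\gamma(D_n-D_{n-1})\ge\delta D_n\ge\delta n\kappa_n.$$
If $\delta\ge1$, the $k$-th summand in (27) is at least $\delta[\psi(t-k+1)-\psi(t-k)]$. The sum is then at least $\delta[\psi(t)-\psi(t-n)]\ge\delta n\kappa_n>0$. Hence $D_n>D_{n-1}$, and again $\gamma(D_n-D_{n-1})\ge\delta n\kappa_n$. In both cases,
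$$\delta\le\gamma\,\frac{(n+1)\kappa_n-n\kappa_{n-1}}{n\kappa_n}=\frac\gamma n+\gamma\Big(1-\frac{\kappa_{n-1}}{\kappa_n}\Big).$$
The inequality $1-1/\xi\le\ln\xi$ gives (24).

*Lower bound.* Let $\gamma>2$. By (27), we have $D_n\ge D_{n-1}$. If $\delta\le1$, the $k$-th summand in (27) is at most $\delta[\psi(t-k+1)-\psi(t-k)]$. The sum is then at most
$$\delta D_n\le\delta D_{n-1}+(D_n-D_{n-1}).$$
If $\delta\ge1$, the $k$-th summand is at most $\delta[\psi(t-k+\delta)-\psi(t-k-1+\delta)]$, and the sum is at most $\delta D_{n-1}$. In both cases, $(\gamma-2)(D_n/D_{n-1}-1)\le\delta$. The inequality $\ln\xi\le\xi-1$ gives (25). $\square$

Let $Y:=\sum_{n=2}^m\delta_n\ge0$ be the total delay. By (22) and (23),
$$\lambda_0=\psi(t_1-1)+(\gamma-1)D_1,\qquad t_m-N=t_1-2-Y.\tag{28}$$

**Lemma 21 (Long horizons).** *If $\varepsilon_N<1$, then every $\lambda_0>0$ satisfies*
$$\lambda_0\le\varepsilon_N\psi(t_m)+(1-\varepsilon_N)\psi(t_m-N).$$

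**Proof.** Put
$$E:=N\varepsilon_N=\gamma(1+H_m),\qquad\underline t:=t_m-N,\qquad\varrho:=\kappa_m/\kappa_1.$$
Summing (24) gives
$$Y+2\gamma\le E+\gamma\ln\varrho.\tag{29}$$

Consider the affine function $A(t):=\psi(t_1-1)+\kappa_1(t-t_1+1)$. Its slope is that of the chord of $\psi$ over $[t_1-2,t_1]$. By convexity,
$$A(t)\le\psi(t)\quad\text{for }t\le t_1-2\text{ and for }t\ge t_1.$$
In particular, $A(\underline t)\le\psi(\underline t)$. From (28), $D_1=2\kappa_1$, and (29), we obtain
$$\lambda_0=A(\underline t+Y+2\gamma-1)\le A(\underline t+E+\gamma\ln\varrho).$$
We distinguish two cases.

- *Case $\varrho\ge1$.* Since $E\ge\gamma$, we have $\gamma\ln\varrho\le E(\varrho-1)$. Therefore
$$\lambda_0\le A(\underline t)+E\varrho\kappa_1\le\psi(\underline t)+E\kappa_m=\psi(\underline t)+\varepsilon_N\big(\psi(t_m)-\psi(\underline t)\big).$$
- *Case $\varrho<1$.* By (29), we have $Y+2\le E<N$, so $t_m\ge t_1$ by (28). Therefore
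$$\lambda_0\le A(\underline t+E)=(1-\varepsilon_N)A(\underline t)+\varepsilon_NA(t_m)\le(1-\varepsilon_N)\psi(\underline t)+\varepsilon_N\psi(t_m).$$

Both cases give the claim. $\square$

**Lemma 22 (Short horizons).** *Under (a) or (b) of Theorem 8, there is $\lambda_0>0$ with $\psi(t_m)<\lambda_0$.*

**Proof.** (a) Take any $\lambda_0>0$ and suppose that $\psi(t_m)\ge\lambda_0$. Since $t_m-N\le t_1-1$, equation (28) gives $D_m\ge(\gamma-1)D_1$. It also gives $\lambda_0\ge\psi(t_1-1)+D_1\ge\psi(t_1)$. Hence $t_m\ge t_1$, that is, $Y\le N-2$. Summing (25), we obtain
$$N-2\ge Y\ge(\gamma-2)\ln(D_m/D_1)\ge(\gamma-2)\ln(\gamma-1),$$
which contradicts (a).

(b) Since $G_n(t_n)\ge\lambda_0$, each $t_n$ tends to infinity with $\lambda_0$. Choose $\lambda_0$ so large that $t_n-n-1\ge s_0$ for all $n\le m$. Let $\kappa$ be the slope of $\psi$ on $[s_0,\infty)$. Then $D_n=(n+1)\kappa$, and (27) gives $\delta_n=(\gamma-1)/n$. Hence $Y=(\gamma-1)(H_m-1)$, and (28) yields
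$$\lambda_0-\psi(t_m)=\kappa\big[(\gamma-1)(1+H_m)-(N-1)\big]>0.\qquad\square$$

**Lemma 23 (Realization of the worst case).** *For every $\lambda_0>0$, the waiting chain with $\lambda_n=\psi(t_n)$, $n\in\mathbb I_{[1,m]}$, satisfies Assumption 3.*

**Proof.** At the target there is nothing to prove. At $y_0$, we have $V_j=\sigma$ for all $j$, so (3) follows from $B_j\ge\psi$.

Let $n\ge1$, and follow the chain from $y_n$ without waiting. By (22), the total cost is $\sum_{i=0}^n\lambda_i=B_{n+1}(t_n)$. For $j\ge n+1$, this gives $V_j(y_n)\le B_{n+1}(t_n)\le B_j(t_n)$.

For $j\le n$, put $l:=n-j+1$. The delays are nonnegative, so $t_l-1\ge t_n-j$. By (22) and (21),
$$\sum_{i=0}^{l-1}\lambda_i=G_l(t_l)\ge B_l(t_l-1)\ge B_l(t_n-j).$$
Hence $V_j(y_n)\le B_{n+1}(t_n)-B_l(t_n-j)=B_j(t_n)$. $\square$

**Proof of Proposition 4.** Let $\psi$ solve $\psi'=g(\psi)/M$ with $\psi(0)=1$. Since $g$ is Lipschitz and vanishes only at zero, the solution exists on $\mathbb R$, is positive and strictly increasing, and tends to zero at $-\infty$. It is convex because $g$ is nondecreasing. Thus $\psi$ is a decay profile.

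Convexity and the bound $(g\circ\psi)'\le(g\circ\psi)/M$, which holds almost everywhere, give for all $r\ge0$
$$\theta_M(r)\ge r-g(r),\qquad r-\theta_1(r)\ge\frac{g(\theta_1(r))}M,\qquad g(\theta_M(r))\ge\frac{g(r)}{\mathrm e}.\tag{30}$$

Fix $x$, let $r_k:=\theta_k(\sigma(x))$, and concatenate the maneuvers from (5) to an input $u$. Suppose that a maneuver of length $j\le M$ starts at time $i$ in a state with $\sigma\le r_i$, as is the case for $i=0$. Since $\mathrm{id}-g$ is nondecreasing, it ends in a state with
$$\sigma\le r_i-g(r_i)\le r_{i+M}\le r_{i+j}.$$
By induction, the hypothesis holds at the start of every maneuver. For $k\in\mathbb I_{[i,i+j-1]}$, inequalities (5) and (30) give
$$\ell(x_u(k,x),u(k))\le r_i+Kg(r_i)\le r_{k+1}+(K+1)g(r_i)$$
and
$$r_k-r_{k+1}\ge\frac{g(r_{i+M})}M\ge\frac{g(r_i)}{\mathrm eM}.$$
Together they yield (4) with $\gamma=\mathrm eM(K+1)$, and hence (3). $\square$
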